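# Which Variables Need Positivity? Sound, Complete and Stable Interventional Sampling with Conditional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Jordan and Kocaoglu proved that conditional generative models can sample any identifiable interventional distribution, provided the observational law is strictly positive and every trained model is exact. Neither condition is realistic for images or text. We assume positivity only for a chosen set $S$ of variables, let the others be singular or deterministic, and allow training error. For every graph, every $S$ and every conditional or unconditional query, a polynomial-time graphical test decides between two outcomes. If the test passes, a new algorithm samples the query with error linear in the training error, and the constant depends only on the graph and the strength of positivity. If the test fails, the query is not identifiable, and it cannot be learned uniformly even over strictly positive laws. Taking $S$ to be all variables and the error to be zero recovers the earlier guarantee.

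## 1 Introduction

Consider the medical example of Rahman et al. [1]. A scan $X$ leads to a diagnosis $W$, the diagnosis leads to a report $Y$, and a hidden variable affects both $X$ and $Y$. To sample from $P_x(y)$, one draws a diagnosis for the scan $x$, pairs it with another patient's scan, and passes the pair to a model of reports. This works if every diagnosis can occur with every scan. Strict positivity asks for much more, namely that every array of pixels can occur with every string of text. Yet some positivity is needed. If the diagnosis is detailed enough to identify the scan, the report model is called only on pairs that never occur in its training data.

For general graphs, the main theorem of [1] states that the algorithms ID-GEN and IDC-GEN are sound and complete under four assumptions: (i) the model is semi-Markovian, (ii) the graph is known, (iii) the joint law is strictly positive, and (iv) the generative models are exact. It does not say which variables need positivity, or how errors grow when models are retrained on the output of other models. Sufficient conditions weaker than (iii) are known [7, 10], while finding necessary ones is listed as open in [11].

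We retain (ii), drop (i), and weaken (iii) and (iv). Our contributions are:

- **A complete criterion.** For any set $S$ of variables assumed positive, we characterize the identifiable queries $P_x(y\mid z)$. Treatments need not lie in $S$.
- **A stable sampler.** The algorithm SWAP-GEN samples all these queries using only conditional generative models. Its error bound does not involve the size or dimension of any state space.
- **A matching impossibility result.** When the criterion fails, no number of samples gives a uniform guarantee, even if the joint law is strictly positive.

## 2 Background

**Structural causal models.** Let $G$ be an acyclic directed mixed graph on a set $V$ of $n$ variables, with values in standard Borel spaces. A structural causal model (SCM) $\mathcal M$ compatible with $G$ has independent exogenous variables and equations $v=f_v(Pa(v),U_v)$. The list $U_v$ contains a private noise and possibly some shared latents. Two vertices may share a latent only if they are joined by a bidirected edge. The SCM is *semi-Markovian* if each latent has at most two children. We write $P$ for the observational law and $P_x$ for the law under $do(x)$.

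**Graphs.** Fix a topological order $<$. For $B\subseteq V$, let $G[B]$ be the induced subgraph, $\bar B=B\cup Pa(B)$, and $B_{\le v}=\{u\in B:u\le v\}$. A *c-component* is a maximal set connected by bidirected edges. Let $k$ be the size of the largest c-component of $G$. The graph $G_{\overline S}$ is obtained by deleting all edges with an arrowhead in $S$, including bidirected ones. If $v\in B$ has no child in $B$, put
$$I(v,B)=\bar J\setminus\{v\},\qquad\text{where $J$ is the c-component of $v$ in }G[B].$$

**Queries.** Fix disjoint sets $X,Y,Z$ with $Y\neq\emptyset$. Let $D$ be the set of ancestors of $Y\cup Z$ in $G[V\setminus X]$, including $Y\cup Z$. Let $\tau$ be the law on $X\cup D$ obtained by drawing $x\sim P$ and then drawing $D$ from $P_x$. We evaluate samplers for $P_x(y\mid z)$ at $(x,z)\sim\tau$. In the discrete case this covers every pair with $P(x)P_x(z)>0$.

**Distances.** We write $\|\cdot\|$ for total variation distance. The notation $\mu\asymp_K\mu'$ means $\mu\le K\mu'$ and $\mu'\le K\mu$. For $K=\infty$ these inequalities mean absolute continuity, and we set $\infty\cdot0=0$.

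**Generative models.** A conditional generative model is a Markov kernel that we can sample. If $M$ is trained on input–output pairs with law $\mu$, its *training error* is
$$\|\mu_{\rm in}\otimes M-\mu\|=\mathbb E_\mu\|M(\cdot\mid{\rm in})-\mu(\cdot\mid{\rm in})\|.$$
This places no constraint on $M$ at inputs that do not occur in training.

## 3 SWAP-GEN: interventional sampling under partial positivity

### 3.1 ID-GEN and challenges without strict positivity

In its step 7, ID-GEN draws the variables outside a c-component first, generates the c-component from them, and retrains on the result. This can destroy a dependence that is needed later.

Take $X\to W\to Y$ and $A\to B\to Y$, with $X\leftrightarrow Y\leftrightarrow A$. Let $W$ be a noisy copy of a binary $X$, let $A$ be uniform on $[0,1]$, and let $B=A$. The effect $P_x(y)$ is identified by the front-door formula. However, ID-GEN trains its last model of $Y$ on data in which $A$ and $B$ are independent, and then calls it only with $A=B$. Its output can therefore be arbitrary even when all training errors are zero. So we need a different algorithm.

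### 3.2 Partial positivity and admissible queries

**Assumption 1 ($S$-positivity with constant $\kappa\in[1,\infty]$).** Some SCM $\mathcal M^\circ$ compatible with $G_{\overline S}$ has an observational law $P^\circ\asymp_\kappa P$. If $Z\ne\emptyset$, we also require $P_x(Z)\le\kappa P^\circ_x(Z)$ for $P$-almost every $x$.

The first clause says that the data have the same possible outcomes as some system in which $S$ is randomized. It depends only on $P$ and $G$. It is vacuous for $S=\emptyset$, and for $S=V$ it says that $P$ has a positive density with respect to a product measure. The second clause excludes conditioning on values that arise only under intervention. The algorithm needs to know $S$, but not $\mathcal M^\circ$ or $\kappa$.

There is a simple sufficient condition. Call $S$ **$\kappa$-noisy** if each $s\in S$, for all values of its parents and shared latents, has law $\asymp_{\kappa_s}\nu_s$ for a fixed law $\nu_s$, where $\prod_s\kappa_s\le\kappa$. Replacing these mechanisms by the $\nu_s$ gives an $\mathcal M^\circ$ that satisfies both clauses.

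A variable outside $S$ may hold an exact copy of its inputs. This motivates the following definitions.

**Definition 1.** A directed path, possibly of length zero, is *free* if none of its interior vertices is in $S$. Let $C$ be a c-component of $G[D]$.

- A *free hedge* for $C$ is a set $F\supsetneq C$ such that $G[F]$ is a single c-component and every vertex of $F\setminus C$ has a free path of positive length in $G$ to $F$.
- Let $A_C$ be the set of vertices with a free path to $C$ that contains a vertex of $X$. Let $B_C$ be the set of vertices with a free path to $C$ that contains none. A *recanting witness* for $C$ is a vertex of $A_C\cap B_C$, or a bidirected edge between $A_C\setminus S$ and $B_C\setminus S$.

**Definition 2.** Let $L$ be the smallest set containing $Y$ with the following property: if $C$ is a c-component of $G[D]$ and $\bar C$ meets $L$, then $\bar C\setminus(X\cup Z)\subseteq L$. Call $C$ *relevant* if $\bar C$ meets $L$, and let $D_1$ be the union of the relevant c-components. The query is **$S$-admissible** if no relevant c-component has a free hedge or a recanting witness.

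When $Z=\emptyset$, we have $L=D_1=D$.

### 3.3 Training and sampling

SWAP-GEN first rejects the query if a relevant c-component has a recanting witness. Otherwise it trains, on real data, a model $M_v$ of $v$ given $I(v,V_{\le v})$ for each $v\in V$. It then runs Algorithm 1 for each relevant $C$, starting each time from these initial models.

**Algorithm 1: Train($C$).**

1. Set $T=V$.
2. Replace $T$ by the c-component of $G[T]$ that contains $C$. If $T=C$, return $(M_v)_{v\in C}$.
3. Choose $b\in T\setminus C$ with no free path of positive length to $T$. If there is none, return FAIL.
4. For each $t\in T$ with $t>b$, in increasing order, perform a **swap**:
   - Take real records. In each, overwrite $b$ by a draw from $M_b$, and then overwrite $t$ by a draw from $M_t$.
   - On these records, train a new $M_t$ with input $I(t,T_{\le t}\setminus b)$ and a new $M_b$ with input $I(b,T_{\le t})$.
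5. Delete $b$ from $T$ and go to step 2.

A swap reverses the order in which $b$ and $t$ are generated. Once $b$ comes last it can be discarded. Each training record has at most two synthetic entries. In the example of Section 3.1, the last model of $Y$ is trained on real pairs $(A,B)$.

**Algorithm 2: Sample($x,z$).** Start with an empty sampler $\hat\pi$. Inputs in $X\cup Z$ are always read from $(x,z)$. For each $v\in D_1$, in order:

- If $v\in L$, append $M_v$ to $\hat\pi$.
- Otherwise $v\in Z$. Generate pairs $(L_{<v},v)$ by running $\hat\pi$ and then $M_v$. Train a model of $L_{<v}$ given $v$, and replace $\hat\pi$ by this model with input $z_v$.

Return the $Y$-coordinates of a draw from $\hat\pi$. We denote their law by $\hat P_x(\cdot\mid z)$.

**(Un)conditional sampling and complexity.** For $Z=\emptyset$, Algorithm 2 is one pass through a fixed feed-forward network. For $Z\neq\emptyset$, its additional models are trained for the given $(x,z_{<v})$, and we take them to depend measurably on that value. If $X\subseteq S$, they can instead be trained once for all values, by taking $(x,z_{<v})$ from real records and adding it to their inputs. In total, $O(nk^2)$ models are trained.

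**Theorem 1.** *Fix $G$, $S\subseteq V$ and a query $P_x(y\mid z)$. SWAP-GEN returns a sampler if and only if the query is $S$-admissible, and this can be decided in polynomial time.*

**(a) Soundness and stability.** *Suppose that the query is $S$-admissible, Assumption 1 holds, and every training error is at most $\varepsilon$. Then*
$$\mathbb E_{(x,z)\sim\tau}\big\|\hat P_x(\cdot\mid z)-P_x(\cdot\mid z)\big\|\le 2^{|Z|}\,n\,(5\Lambda^2)^{2k}\,\varepsilon. \tag{1}$$
*Here $\Lambda=\kappa^4$ if $S$ is $\kappa$-noisy, and $\Lambda=\kappa^{n16^k}$ in general. If $\varepsilon=0$, the sampler is exact $\tau$-almost everywhere, even for $\kappa=\infty$.*

**(b) Completeness.** *Suppose that the query is not $S$-admissible. Then there are two finite semi-Markovian SCMs compatible with $G$, with $S$ being $\kappa$-noisy for a finite $\kappa$, that have the same observational law but different laws $P_x(\cdot\mid z)$ at some $(x,z)$ of positive $\tau$-probability in both.*

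**(c) Instability.** *In case (b) there are $c>0$, $\kappa<\infty$ and fixed finite state spaces with the following property. For every $N$ and every procedure that builds a sampler from $N$ independent records, the left side of (1) has expectation at least $c$ on some compatible SCM in which $S$ is $\kappa$-noisy and $P$ is strictly positive.*

To recover the guarantee of [1], take $S=V$ and $\varepsilon=0$. The models in (b) are then strictly positive, so every query identifiable under strict positivity is admissible. Strict positivity gives the first clause of Assumption 1, and for discrete variables it also gives the second.

## 4 Examples

The table applies the criterion to $P_x(y)$ in four graphs.

| Graph | $S$-admissible exactly when | Obstruction otherwise |
|---|---|---|
| Back-door: $W\to X\to Y$, $W\to Y$ | $X\in S$ | recanting witness $W$ |
| Front-door: $X\to W\to Y$, $X\leftrightarrow Y$ | $W\in S$ | free hedge $\{X,Y\}$ |
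| $X\to W_1\to W_2\to Y$, $X\leftrightarrow Y$ | $W_1\in S$ or $W_2\in S$ | free hedge $\{X,Y\}$ |
| Napkin: $W_1\to W_2\to X\to Y$, $X\leftrightarrow W_1\leftrightarrow Y$ | $W_2\in S$ | free hedge $\{W_1,X,Y\}$ |

**Napkin-MNIST.** In this experiment of [1], the variables $W_1,X,Y$ are digit images, so the joint law is not strictly positive on pixel space. Each of the two coordinates of the label $W_2$ is resampled uniformly with probability $0.1$. Hence $\{W_2\}$ is $100$-noisy, and Theorem 1(a) applies with a constant independent of the image resolution.

**Finite state spaces.** Suppose that each model is a table of empirical conditional frequencies with at most $m$ cells, computed from $N$ fresh records. By (F4) below, its expected training error is at most $\sqrt{m/N}$. So for fixed $\kappa$ and state spaces, admissible queries can be learned uniformly at rate $N^{-1/2}$. By (c), no other query can be learned uniformly at any rate.

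## 5 Related work

Identification under strict positivity is settled in [2–5], and ID-GEN [1] turns it into sampling. Kivva et al. [6] show that positivity affects both soundness and completeness proofs. Hwang et al. [7] derive weaker positivity conditions that license an identification formula. Chen and Darwiche [8, 9] define identifiability relative to positivity and other constraints. Their elimination of variables known to be deterministic is related to our free paths, where determinism is only permitted. Chen [10] gives sharp absolute continuity conditions for individual rules of do-calculus. To our knowledge, no earlier criterion is complete for an arbitrary set of positive variables.

Bhattacharyya et al. [12] give finite-sample generators for $Y=V\setminus X$ on finite alphabets. They need a lower bound on the probability of every configuration of each treated c-component and its parents. Chen, Shen and Pan [13] prove rates for diffusion samplers without latent confounding. The condition numbers of [14, 15] concern entrywise relative perturbations of $P$, and Bellot [16] studies the instability of identifiable effects.

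We borrow several ideas. Lemma 1 is the factorization of Tian and Pearl [2] in kernel form, and the restriction to relevant c-components follows [3, 5]. A swap is a learned version of Shachter's arc reversal [17]. Removing one vertex at a time resembles fixing [20]. Recanting witnesses adapt the obstructions to path-specific identification in [18, 19]. Our counterexamples build on the parity construction for hedges [3].

## 6 Conclusion

One graphical condition determines whether positivity on a given set of variables suffices for identification, for exact sampling, and for sampling that tolerates training error. When it holds, conditional generative models are enough, with no positivity assumption on the remaining variables.

## A Limitations and future work

Completeness refers to the class of all $S$-positive models, with unrestricted state spaces. A particular known distribution may identify more. The constants in (1) are large, and we do not claim that they are optimal. The graph must be known. We report no experiments.

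## B Theoretical analysis

### B.1 Preliminaries

We use four elementary facts about laws $\mu,\mu'$ and kernels $q,q'$.

- **(F1)** If $\mu\asymp_K\mu'$, then their marginals satisfy $\asymp_K$, and their conditionals satisfy $\asymp_{K^2}$ almost everywhere.
- **(F2)** If also $q\asymp_{K'}q'$ at $\mu'$-almost every input, then $\mu\otimes q\asymp_{KK'}\mu'\otimes q'$.
- **(F3)** $\|\mu'\otimes q'-\mu\otimes q\|\le\|\mu'-\mu\|+\mathbb E_\mu\|q'-q\|$.
- **(F4)** $\|\mu'_{\rm in}\otimes M-\mu'\|\le\|\mu_{\rm in}\otimes M-\mu\|+2\|\mu-\mu'\|$.

The first two follow by dividing and multiplying densities. The last two follow from the triangle inequality.

We also use disintegration with parameters [21, Theorem 1.25]. On standard Borel spaces, any kernel from $w$ to $(a,b)$ equals, for every $w$, its $a$-marginal followed by a jointly measurable kernel from $(w,a)$ to $b$.

Let $Q[B]$ be the law of $B$ when $V\setminus B$ is set by intervention. It is a kernel with input $\bar B\setminus B$.

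**Lemma 1 (Local kernels).** *In any SCM compatible with $G$, let $v\in B$ have no child in $B$, and let $J$ be its c-component in $G[B]$. There is a kernel $q[v|B]$ with input $I(v,B)$ such that, for every intervention value,*
$$Q[B]=Q[B\setminus v]\otimes q[v|B].$$
*It can be chosen to depend only on $v$, $J$, and the equations and exogenous law of $J$. In particular, $Q[B]=\bigotimes_{v\in B}q[v|B_{\le v}]$ for every $B$.*

*Proof.* Order $B$ by $<$, but with $v$ moved to the end. List $J$ in this order as $j_1,\dots,j_m=v$. Let $\Pi_0$ be the law of the exogenous variables $U_J$ read by $J$. Given $\Pi_{i-1}$, draw $U_J$ from it and put $j_i=f_{j_i}(Pa(j_i),U_{j_i})$. Disintegrate the resulting kernel for $(j_i,U_J)$ as $q_i\otimes\Pi_i$. Then $\Pi_i$ reads only $j_1,\dots,j_i$ and their parents. Set $q[v|B]=q_m$.

The exogenous variables $U'$ read by $B\setminus J$ are independent of $U_J$. Reveal $U'$, and then reveal the variables of $B$ in order. By induction, the conditional law of $U_J$ is always the current $\Pi_i$. Indeed, a variable outside $J$ is a function of what has already been revealed, and a variable in $J$ updates the law by the disintegration above. So $v$ has conditional law $q_m$ given $U'$ and $B\setminus v$. Since $q_m$ does not read $U'$, the claim follows. ∎

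We write $q^\circ$ and $Q^\circ$ for the same objects in $\mathcal M^\circ$, regarded as an SCM compatible with $G$.

Let $T^+$ consist of $T$ and all vertices outside $S$ that have a free path to $T$. Then
$$Pa(T^+)\subseteq T^+\cup(S\setminus T). \tag{2}$$

**Lemma 2 (Termination).** *Train($C$) terminates, and it fails if and only if $C$ has a free hedge. Throughout the run, $T$ is a union of c-components of $G[T^+]$, and the chosen vertex $b$ has no child in $T^+$.*

*Proof.* Each pass shrinks $T$. On failure, $T$ is a free hedge. Conversely, a free hedge $F$ always stays inside $T$: step 2 keeps it, and step 3 cannot choose a vertex of $F\setminus C$. So $T=C$ is never reached.

A child of $b$ in $T^+$ would give a free path of positive length from $b$ to $T$, so there is none. The statement about c-components holds for $T=V$. Step 2 preserves it, because the new $T$ is a c-component of the old $G[T^+]$ and $T^+$ can only shrink. Step 5 preserves it, because $(T\setminus b)^+\subseteq T^+\setminus b$. ∎

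Free paths, the set $L$ and recanting witnesses are all found by graph search. This proves the opening assertion of Theorem 1.

### B.2 Soundness

Assume the hypotheses of Theorem 1(a). We assign a *target* kernel to each model. The initial $M_v$ has target $q[v|V_{\le v}]$. A swap replaces the targets
$$q_b=q[b|T_{<t}],\quad q_t=q[t|T_{\le t}]\qquad\text{by}\qquad q'_t=q[t|T_{\le t}\setminus b],\quad q'_b=q[b|T_{\le t}].$$
By Lemma 1, step 2 does not change these kernels. So between passes, each $M_v$ with $v\in T$ has target $q[v|T_{\le v}]$. A returned model has target $q[v|C_{\le v}]=q[v|D_{\le v}]$.

Give the initial models *level* $0$. Give the outputs of a swap a level one higher than the larger level of its inputs. **All levels are at most $2k-2$.** To see this, rank the at most $k$ vertices of the c-component of $G$ containing $C$, and label a swap $(i,j)$ if it occurs in pass $i$ and $t$ has rank $j$. Its inputs are initial models or come from other swaps $(i',j')$ with $i'\le i$ and $j'\le j$. Since $j\ge2$, its level is at most $i+j-2$.

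Put $K_\ell=\kappa^{2\cdot4^\ell}$ and $K=K_{2k-2}$. Both $\kappa^2K^2$ and $\kappa^3K^n$ are at most $\kappa^{n16^k}$.

In the noisy case we take $\mathcal M^\circ$ to be the model with the mechanisms of $S$ replaced by the $\nu_s$, and use one further fact:

- **(N)** If any subset of these mechanisms is replaced, then under any intervention the resulting law is $\asymp_\kappa$ the corresponding law in $\mathcal M^\circ$.

This follows by conditioning on the shared latents and applying (F2).

**Lemma 3 (Correctness of a swap).** *Every target of level $\ell$ satisfies $q\asymp_{K_\ell}q^\circ$ at $P$-almost every input. Moreover, for each swap put $O=\big((S\setminus T)\cup T^+_{\le t}\big)\setminus\{b,t\}$. Then*
$$\lambda:=P_O\otimes q_b\otimes q_t=P_O\otimes q'_t\otimes q'_b, \tag{3}$$
*and $\lambda\asymp_\Lambda P$ on $O\cup\{b,t\}$.*

*Proof.* We use induction along the run. The initial kernels $q$ and $q^\circ$ are corresponding conditionals of $P$ and $P^\circ$, so (F1) gives the bound $K_0$.

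Consider a swap. Form a hybrid SCM in which $T$ follows the equations of $\mathcal M$ and $V\setminus T$ follows those of $\mathcal M^\circ$, with the two exogenous families independent. Let $R$ be its law on $(S\setminus T)\cup T^+$. The vertices of $S\setminus T$ are unconfounded roots in the hybrid. Hence (2) and Lemmas 1 and 2 give
$$R=P^\circ_{S\setminus T}\otimes\bigotimes_{v\in T^+}r_v,\qquad r_v=\begin{cases}q[v|T_{\le v}],&v\in T,\\ q^\circ[v|T^+_{\le v}],&v\notin T.\end{cases} \tag{4}$$
The same formula with $q^\circ$ throughout gives the marginal of $P^\circ$. The kernels $q[v|T_{\le v}]$ are the targets held at the start of the pass. So the induction hypothesis and (F2) show that $R$, $P^\circ$ and $P$ have the same null sets on these variables.

Neither $b$ nor $t$ has a child in $T^+_{\le t}$, and their c-components in that set lie inside $T$. Apply Lemma 1 to the hybrid, removing these two vertices in either order. This gives
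$$R_O\otimes q_b\otimes q_t=R_{O\cup\{b,t\}}=R_O\otimes q'_t\otimes q'_b.$$
The two kernels from $O$ to $(b,t)$ therefore agree $R_O$-almost everywhere, and hence $P_O$- and $P^\circ_O$-almost everywhere. This proves (3). Lemma 1 applied to $\mathcal M^\circ$ gives the same two factorizations of $P^\circ_{O\cup\{b,t\}}$, with kernels $q^\circ$.

Let the swap have level $\ell$. By (F2),
$$P^\circ_O\otimes q_b\otimes q_t\asymp_{K_{\ell-1}^2}P^\circ_{O\cup\{b,t\}}.$$
The new targets and their counterparts in $\mathcal M^\circ$ are corresponding conditionals of these two laws. So (F1) gives the bound $K_{\ell-1}^4=K_\ell$. Replacing $P^\circ$ by $P$ on both sides gives $\lambda\asymp_{\kappa^2K^2}P$.

In the noisy case, (4) is also the law obtained from $\mathcal M$ by replacing the mechanisms of $S\setminus T$. By (N), $R\asymp_{\kappa^2}P$. Since $\lambda$ and $R$ have the same conditional law of $(b,t)$ given $O$, we get $\lambda\asymp_{\kappa^2}R$. Hence $\lambda\asymp_{\kappa^4}P$. ∎

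**Lemma 4 (Error of the trained models).** *A model $M$ of level $\ell$ with target $q$ satisfies $\mathbb E_P\|M-q\|\le(5\Lambda^2)^\ell\varepsilon$.*

*Proof.* At level $0$ the left side is the training error. For a swap of level $\ell$, let $e=(5\Lambda^2)^{\ell-1}\varepsilon$. By (2), all the variables involved lie in $O\cup\{b,t\}$, where the training data have law $\hat\lambda=P_O\otimes M_b\otimes M_t$. By (F3) and $\lambda\le\Lambda P$, we have $\|\hat\lambda-\lambda\|\le e+\Lambda e$.

By (3), the new targets are the conditionals of $\lambda$ given the inputs of the new models. So by (F4), each new model has error at most $\varepsilon+2(1+\Lambda)e\le5\Lambda e$ under $\lambda$. Since $P\le\Lambda\lambda$, its error under $P$ is at most $5\Lambda^2e$. ∎

It remains to compare $P$ with the inputs that the models receive during sampling. From now on, $q_v=q[v|D_{\le v}]$. Since $Pa(D)\subseteq D\cup X$,
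$$\tau=P_X\otimes\bigotimes_{v\in D}q_v.$$
Let $\tau^\circ$ be the corresponding law in $\mathcal M^\circ$. Let $\tilde\tau$ be obtained from $\tau$ by replacing $q_v$ with $q_v^\circ$ for every $v\notin D_1$. If $Z=\emptyset$, then $\tilde\tau=\tau$.

**Lemma 5 (Coverage).** *We have $\tilde\tau\le\Lambda P$ on $\bar C$ for every relevant $C$, and $\tau\le\Lambda\tilde\tau$ on $X\cup Z$. If $X\subseteq S$, then $\tilde\tau\le\Lambda P$ on all of $X\cup D$.*

*Proof.* We first show that $\tau^\circ=P^\circ$ on $\bar C$. Put $X_C=X\cap A_C$. In $\mathcal M^\circ$, vertices of $S$ read no parents. The parents of a vertex of $A_C\setminus S$ lie in $A_C$. Hence $X_C$ is a function of the exogenous variables $U_{A_C}$.

Likewise, the parents of a vertex of $B_C\setminus S$ lie in $B_C\cup X_C$. Hence $B_C=\psi(X_C,U_{B_C})$, with the same function $\psi$ whether or not we intervene on $X$.

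As there is no recanting witness, $U_{A_C}$ and $U_{B_C}$ are disjoint. So $X_C$ is already independent of $U_{B_C}$, and replacing it by an independent copy leaves the law of $(X_C,B_C)$ unchanged. Since $\bar C\subseteq X_C\cup B_C$, the equality follows. If $X\subseteq S$, then $X$ consists of unconfounded roots of $\mathcal M^\circ$, so $\tau^\circ=P^\circ$ on $X\cup D$.

By this equality and Lemma 3, $q_v\asymp_Kq_v^\circ$ holds $\tau^\circ$-almost everywhere for $v\in D_1$. Repeated use of (F2) gives $\tilde\tau\asymp_{\kappa K^n}\tau^\circ$. Thus $\tilde\tau\le\kappa^2K^nP$ on any set of variables on which $\tau^\circ=P^\circ$. On $X\cup Z$, Assumption 1 gives $\tau\le\kappa^2\tau^\circ\le\kappa^3K^n\tilde\tau$.

In the noisy case, Lemma 1 shows that $\tilde\tau$ arises by drawing $x\sim P$ and intervening in $\mathcal M$ with the mechanisms of $S\setminus D_1$ replaced. By (N), both $\tau$ and $\tilde\tau$ are $\asymp_\kappa P_X\otimes Q^\circ[D]$. The two constants above then become $\kappa^3$ and $\kappa^2$. ∎

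**Proof of Theorem 1(a) for $Z=\emptyset$.** For any $Z$, Lemmas 4 and 5 give
$$\mathbb E_{\tilde\tau}\|M_v-q_v\|\le\delta:=\Lambda(5\Lambda^2)^{2k-2}\varepsilon\qquad(v\in D_1). \tag{5}$$
For $Z=\emptyset$, apply (F3) once for each $v\in D$. The joint law of $x\sim P$ and the network's output is then within $n\delta$ of $\tau$, which implies (1). ∎

### B.3 Completeness

In the models below, every variable is a finite vector of signs in $\{\pm1\}$. To *send* a sign along a free path, we give each interior vertex a new coordinate that copies the sign from its predecessor. The endpoint reads the last copy. No vertex of $S$ has to copy anything.

**Lemma 6 (Hidden parity).** *Let a c-component $C$ of $G[D]$ have a free hedge or a recanting witness, and fix $c_0\in C$. There are finite semi-Markovian SCMs $\mathcal M_\theta$, $\theta=\pm1$, compatible with $G$ and with a coordinate $h_c$ in each $c\in C$, such that:*

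1. *$S$ is $\kappa$-noisy for a finite $\kappa$.*
2. *The models differ only in the mechanism of $h_{c_0}$, which always gives both signs positive probability.*
3. *The observational laws agree.*
4. *For some $\gamma>0$ and every $x$, the mean of $\prod_{c\in C}h_c$ under $do(x)$ is $\theta\gamma$.*

*Proof.* We first construct all coordinates other than $(h_c)_{c\in C}$, in the same way in both models. We also construct a number $a\in(0,1]$ and signs $g_c$ that the equation of $c$ can compute, such that $\Gamma=\prod_{c\in C}g_c$ satisfies
$$\mathbb E[\Gamma\mid\text{these observed coordinates}]=a,\qquad \mathbb E[\Gamma\mid do(x)]=0\ \text{ for all }x. \tag{6}$$

*Case 1: a recanting witness.* If the witness is a vertex, give it a uniform sign $\beta$. If it is an edge, put a uniform latent sign $\beta$ on it and let both endpoints, which lie outside $S$, copy it. Send $\beta$ to $C$ along a free path that meets $X$ and along one that avoids $X$. Let $g_c$ be the product of the signs received at $c$, with the empty product equal to $1$.

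Without intervention, $\Gamma=\beta^2=1$. Under $do(x)$, one received sign is fixed by $x$ and the other is uniform. So (6) holds with $a=1$.

*Case 2: a free hedge $F$.* Put $B=F\setminus C$. For each $w\in B$, choose one free path of positive length to $F$, and write $w\rightsquigarrow v$ if it ends at $v$. Extend a bidirected spanning tree of $C$ to one of $F$. Put an independent uniform sign $u_e$ on each of the $|B|$ added edges. For $v\in F$ and $w\in B$, define
$$g_v=\prod_{\text{added }e\ni v}u_e\prod_{w'\rightsquigarrow v}h_{w'},\qquad h_w=\zeta_wg_w.$$
Here the $\zeta_w$ are independent private signs of mean $1/2$. Each $h_w$ is a coordinate of $w$ and is sent along the chosen path.

In $\prod_{v\in F}g_v$, each $u_e$ occurs twice and each $h_w$ once. It follows that, without intervention, $\Gamma=\prod_{w\in B}\zeta_w$.

For fixed $\zeta$, the map $u\mapsto h_B$ is a bijection. Indeed, $h_B$ determines $\prod_{e\ni w}u_e$ for each $w\in B$, and these products determine $u$ by peeling off leaves of the tree. Hence $h_B$ is uniform and independent of $\zeta$. The coordinates built so far are $h_B$ and its copies, so the first part of (6) holds with $a=2^{-|B|}$.

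For the second part, take an added edge $e$ joining some $c\in C$ to some $w\in B$. Then $w\notin D$, because $C$ is a c-component of $G[D]$. Under $do(x)$, the sign $\Gamma$ is computed from $x$ and the equations of $D$. In these equations $u_e$ occurs only as a factor of $g_c$. So flipping $u_e$ flips $\Gamma$, and its mean is zero.

*The coordinates $h_C$.* In both cases, put two new independent uniform signs $\xi_e,\xi'_e$ on each edge of a bidirected spanning tree of $C$. Let $\xi_c=\prod_{e\ni c}\xi_e$ and $\xi'_c=\prod_{e\ni c}\xi'_e$. Using private noise, draw $h_c$ with mean
$$m_c=\tfrac14(\xi_c+g_c\xi'_c)\quad(c\ne c_0),\qquad m_{c_0}=\tfrac\theta4(a\xi_{c_0}-g_{c_0}\xi'_{c_0}).$$
These means lie in $[-1/2,1/2]$. Every coordinate that is not a copy thus takes each value with conditional probability at least $1/4$, which gives properties 1 and 2.

The product $\prod_{c\in C'}\xi_c$ has mean zero unless $C'$ is empty or all of $C$, in which case it equals $1$. The same holds for $\xi'$. Expand $\prod_c(1+h_cm_c)/2$ and average over $\xi,\xi'$. Given the exogenous variables of the first stage, with or without intervention on $X$, the law of $h_C$ is
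$$2^{-|C|}\Big(1+\theta\,4^{-|C|}(a-\Gamma)\prod_{c\in C}h_c\Big).$$
By (6), without intervention $h_C$ is uniform and independent of the other observed coordinates, for either $\theta$. Under $do(x)$, its parity has mean $\theta4^{-|C|}a$. This gives properties 3 and 4. ∎

**Proof of Theorem 1(b) for $Z=\emptyset$.** We give the construction for general $Z$, for use in Appendix C. Apply Lemma 6 to a relevant $C$ that violates admissibility.

Let each vertex of $D\setminus(Y\cup Z)$ select one child in $D$. Give each $v\in D$ a new coordinate $r_v$, equal to the product of a private sign of mean $1/2$, the signs $r_w$ of the vertices that selected $v$, and $h_v$ if $v\in C$. This rule is the same in both models, so properties 1–3 persist. Under $do(x)$,
$$\mathbb E\prod_{v\in Y\cup Z}r_v=2^{-|D|}\theta\gamma. \tag{7}$$
So the two laws of $(Y,Z)$ differ for every $x$, and in particular for some $x$ with $P(x)>0$. ∎

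**Proof of Theorem 1(c) from (b), for any $Z$.** Take the two models and the pair $(x,z)$ from (b). Let $\Delta>0$ be the distance between their answers at $(x,z)$, and let $p>0$ be the smaller of the two values of $\tau(x,z)$.

In both models, let each vertex outside $S$ output a uniform value with probability $\eta>0$. The observational laws become strictly positive and lie within $2n\eta$ of each other. The mechanisms of $S$ are unchanged, and so is $\kappa$.

Choose $\eta$ so small that $2nN\eta\le1/2$, the answers remain at least $\Delta/2$ apart, and $\tau(x,z)\ge p/2$ in both models. The two datasets, and hence the procedure's outputs, can be coupled to agree with probability at least $1/2$. By the triangle inequality, the two expected errors sum to at least $p\Delta/8$. Take $c=p\Delta/16$. ∎

## C Conditional interventional sampling

**Proof of Theorem 1(a).** By Definition 2, $L\subseteq D_1\subseteq L\cup Z$. For $v\in D_1$, the kernel $q_v$ reads only variables in $L\cup X\cup Z$. For $v\in D\setminus D_1$, neither $q_v$ nor $q_v^\circ$ reads a variable in $L$.

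Define a kernel $\pi$ from $(x,z_{\le v})$ to $L_{\le v}$ by passing through $v\in D$ in order:

- If $v\in L$, replace $\pi$ by $\pi\otimes q_v$.
- If $v\in D_1\cap Z$, replace $\pi$ by the disintegration of $\pi\otimes q_v$ given $v$.
- Otherwise leave $\pi$ unchanged.

By induction, under both $\tau$ and $\tilde\tau$, this $\pi$ is a conditional law of $L_{\le v}$ given $X\cup(D\setminus L)_{\le v}$. In the third case this holds because the kernel of $v$ does not read $L$. The final $\pi$ reads only $(x,z)$, so its $Y$-marginal is $P_x(\cdot\mid z)$ for $\tau$-almost every $(x,z)$.

Algorithm 2 follows the same recursion. We track $e=\mathbb E_{\tilde\tau}\|\hat\pi-\pi\|$, which starts at $0$.

At $v\in L$, (F3) and (5) show that $e$ grows by at most $\delta$.

At $v\in D_1\cap Z$, the laws $\hat\pi\otimes M_v$ and $\pi\otimes q_v$ are within $e+\delta$ on average over $(x,z_{<v})\sim\tilde\tau$. The training error, averaged in the same way, is at most $\varepsilon$. In the version trained once for $X\subseteq S$, it is at most $\Lambda\varepsilon$ by Lemma 5. Apply (F4) for each $(x,z_{<v})$ and average. The new value of $e$ is at most $2(e+\delta)+\Lambda\varepsilon$.

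At the end, $e\le2^{|Z|}(n\delta+\Lambda\varepsilon)$. By Lemma 5, the error under $\tau$ is at most
$$\Lambda e\le2^{|Z|}\Lambda^2\big(n(5\Lambda^2)^{2k-2}+1\big)\varepsilon\le2^{|Z|}n(5\Lambda^2)^{2k}\varepsilon.\qquad∎$$

For completeness we use two published results about directed acyclic graphs (DAGs).

**Theorem 2 (Lauritzen et al. [22]).** *Sets $A$ and $B$ are d-separated by $Z$ if and only if $Z$ separates them in the moral graph of the ancestors of $A\cup B\cup Z$.*

**Theorem 3 (Meek [23]).** *For almost every choice of binary conditional probability tables on a DAG, the conditional independences of the joint law are exactly the d-separations. In particular, this holds for some strictly positive tables.*

**Proof of Theorem 1(b).** Take the models $\mathcal M_\pm$ satisfying (7), and fix $x$ with $P(x)>0$. Their laws of $(Y,Z)$ under $do(x)$ differ, and by property 2 they have the same support. If the conditionals of $Y$ differ at some $z$ in that support, we are done. Otherwise the laws of $Z$ differ, so there is a $z^*$ with
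$$\rho=P^+_x(z^*)/P^-_x(z^*)\in(0,\infty)\setminus\{1\}.$$

Form a DAG from $G[D]$ by replacing each bidirected edge with a latent common parent and adding a root $\sigma\to c_0$. Every node is an ancestor of $Y\cup Z$. For each c-component $C'$ of $G[D]$, any two vertices of $\overline{C'}\cap D$ are joined in the moral graph by a path whose interior consists of latents. The same holds for $\sigma$ and any vertex of $\bar C\cap D$. Since $C$ is relevant, the definition of $L$ gives a moral path from $\sigma$ to $Y$ that avoids $Z$.

By Theorems 2 and 3, there are a strictly positive sign-valued network $p$ on this DAG and values $y',z'$ such that
$$p(y'\mid z',\sigma=1)\ne p(y'\mid z',\sigma=-1). \tag{8}$$

Define $\mathcal M'_\theta$ as follows. Run this network on new coordinates of $D$, with new latents and with $\sigma$ part of the private noise of $c_0$. Run $\mathcal M_{\theta\sigma}$ on the old coordinates. This is possible because only the equation of $c_0$ needs to know $\sigma$. The resulting models are finite and semi-Markovian, and $S$ is still $\kappa$-noisy for a finite $\kappa$. Given all variables of the new network, the old coordinates have observational law $P$ for either $\theta$. So the two observational laws agree.

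The condition $(z^*,z')$ has positive probability under $do(x)$ in both models. Given this condition, the new coordinates of $Y$ equal $y'$ with probability
$$\sum_\sigma w_\theta(\sigma)\,p(y'\mid z',\sigma),\qquad w_\theta(\sigma)\propto p(\sigma\mid z')\,P_x^{\theta\sigma}(z^*).$$
The odds $w_\theta(1)/w_\theta(-1)$ in the two models differ by the factor $\rho^2\ne1$. By (8), the two conditional laws of $Y$ differ. ∎
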